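\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,enumerate,cite}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{pro}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defi}[thm]{Definition}{\bfseries}{\itshape}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}

\title{Continuous ReLU CNNs can be exactly covariant to any compact linear group and universal on finite-energy images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{~}
\authorrunning{~}
\institute{}

\begin{document}
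\maketitle

\begin{abstract}
A linear transformation of the input to a non-constant CNN can be undone on its feature maps, for all images, only if it is orthogonal in some basis. We prove a converse in the continuous model of CNNs on $\R^N$, $N\ge2$. For every compact group of linear maps, \emph{ordinary six-layer ReLU networks with finitely many channels} can be \emph{exactly} covariant on all images, while approximating any continuous covariant operator on any compact set of finite-energy images. The output may be a scalar, vector or tensor field. Approximation also holds, locally in space, for unbounded scenes that contain a landmark, which is a generic property. For the rotation group this cannot be achieved with layerwise covariant ReLU networks of any size. The proof rests on the fact that a ReLU followed by a convolution can evaluate polynomials without error. The same fact gives universal three-layer networks that are exactly covariant to \emph{all affine maps}, including scalings and shears, on non-negative objects that stay inside a fixed field of view and above a fixed mass.
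\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) is \emph{covariant}, or equivariant, to a group of image transformations if transforming the input merely transforms the feature maps. Covariance is what allows pose to be corrected after feature extraction, as in spatial transformer networks \cite{stn}. Jansson, Maydanskiy, Finnveden and Lindeberg \cite{source} asked when an ordinary CNN on a continuous image domain can have this property, without assuming anything about its individual layers. They found that the transformation must be a rotation or a reflection in some basis, and that the features must themselves be invariant. This leaves open \emph{which invariant features an ordinary CNN can compute}.

What is known suggests a poor answer. If every layer is covariant and the non-linearity is a pointwise ReLU, then a connected compact group must act trivially on the hidden channels \cite{pacini}. For rotations this leaves only radial filters in the hidden layers, and scalar outputs that cannot tell a shape from its mirror image. Architectures for continuous rotations therefore use special operations, such as norm, gate or product non-linearities \cite{worrall,weiler} or polynomial activations \cite{franzen}. The same holds for the universality theorems. Yarotsky \cite{yarotsky} approximates the continuous roto-translation covariant operators on $L^2(\R^2)$ by networks with multiplication layers, Dym and Maron \cite{dymmaron} use tensor products for point clouds, and Kumagai and Sannai \cite{kumagai} use group convolutions, which for rotations amount to a continuum of channels. Whether anything is gained by giving up layerwise covariance has been studied in \cite{elesedy,bokman}. Shahverdi et al.\ \cite{shahverdi} describe the construction of covariant networks by other means as a major open question, and prove that there are no other means when the parameters are identifiable.

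We show that, for continuous ReLU CNNs on $\R^N$ with $N\ge 2$, a great deal is gained.
\begin{enumerate}[(i)]
\item For \emph{every compact linear group} and every representation of it on the output channels, ordinary ReLU CNNs of depth six can be exactly covariant on all images and still be universal. The approximation is uniform on compact sets of images that have a landmark (Theorem~\ref{thm:main}), and on all compact sets of finite-energy images (Corollary~\ref{cor:Lp}). The depth does not depend on the group, the dimension or the accuracy. For purely spatial alignment on finite-energy images, the obstruction found in \cite{source} is therefore the only one.
\item For the \emph{full affine group}, ReLU CNNs of depth three can be exactly covariant and universal on non-negative objects whose support stays in a fixed field of view and whose mass stays above a fixed level (Theorem~\ref{thm:affine}). Neither the bound on the support nor the bound on the mass can be removed.
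\end{enumerate}

Several ingredients are classical. The representation of a function as an integral of shifted ReLUs is familiar from infinitely wide networks \cite{savarese}. We also use ridge decompositions of polynomials \cite{pinkus}, moment invariants \cite{hu,flusser}, and the selection of keypoints as local maxima \cite{lowe}. Our weighted sum over keypoints is similar in spirit to the weighted frames of \cite{frames}. Our contribution is to show that the image domain itself can supply the continuum of ReLUs that exact multiplication requires, and that this can be arranged without breaking covariance on any image.

These are existence results for the continuous model. We give no bounds on the number of channels, and on a pixel grid the identities below hold only approximately.

\section{Preliminaries}

\subsection{Images and image transformations}

Throughout, $N\ge2$. Let $V=L^1_{loc}(\R^N)$ with its usual topology. An \textbf{image} is an element $f=(f_l)$ of $V^{M_0}$, where $M_0$ is the number of input channels. For an invertible affine map $h$ and a vector $y$ we set
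\[
(\T_hf)(x)=f(h^{-1}x),\qquad (\D_yf)(x)=f(x-y),
\]
in every channel. We write $B(x,r)$ for the closed ball and $B_r=B(0,r)$. A \textbf{test function} is smooth and compactly supported. A \textbf{mollifier} is a non-negative radial test function with integral one.

\subsection{Continuous model of a ReLU CNN}

We use the model of \cite{source}, in which $\Ga^{(0)}f=f$ and
\begin{equation}\label{eq:cnn}
(\Ga^{(i)}f)_j=\sigma_i\Big(\sum_{l=1}^{M_{i-1}}\la^{(i)}_{l,j}*(\Ga^{(i-1)}f)_l+b_{i,j}\Big),\qquad j=1,\dots,M_i .
\end{equation}

\begin{defi}
A \textbf{ReLU CNN of depth $k$} is an operator $\Ga=\Ga^{(k)}$ of the form (\ref{eq:cnn}) in which all $M_i$ are finite, all filters are test functions, $\sigma_i(s)=s_+=\max(s,0)$ for $i<k$, and $\sigma_k(s)=s$.
\end{defi}

There are no products, pooling operations or skip connections. The map $(f,x)\mapsto\Ga f(x)$ is continuous, and $\Ga f(x)$ depends only on the restriction of $f$ to a ball of fixed radius around $x$. Networks of equal depth can be run in parallel and combined linearly.

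\subsection{Covariance and generators}

Every CNN commutes with translations. As in \cite{source}, we describe it by its \textbf{generator} $\mu_\Ga(f)=\Ga f(0)$, so that $\Ga f(x)=\mu_\Ga(\D_{-x}f)$.

\begin{defi}
Let $H$ be a group of linear maps of $\R^N$ and $\rho$ a continuous representation of $H$ on $\R^M$. An operator $\Ga$ with $M$ output channels is \textbf{$(H,\rho)$-covariant} if it commutes with translations and
\begin{equation}\label{eq:cov}
\Ga\T_hf=\rho(h)\,\T_h\Ga f\qquad\text{for all $h\in H$ and all $f$ in its domain.}
\end{equation}
\end{defi}

For a CNN, (\ref{eq:cov}) is equivalent to $\mu_\Ga(\T_hf)=\rho(h)\mu_\Ga(f)$. For trivial $\rho$ it is the purely spatial alignment $\T_h^{-1}\Ga\T_h=\Ga$ studied in \cite{source}. Other representations describe vector and tensor outputs.

A compact group preserves an inner product, and linear changes of coordinates in $\R^N$ and $\R^M$ take ReLU CNNs to ReLU CNNs. For compact $H$ we therefore assume without loss of generality that $H\subset O(N)$ and that $\rho$ is orthogonal.

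\subsection{Landmarks}

\begin{defi}
Two points $x,x'$ \textbf{look alike} in $f$ if $\la*f(x)=\la*f(x')$ for every radial test function $\la$. A point $x_0$ is a \textbf{landmark} of $f$ if the set of points that look like $x_0$ is bounded, or has $x_0$ as an isolated point.
\end{defi}

A constant image or an infinite straight edge has no landmark. Such images are exceptional.

\begin{lem}\label{lem:landmarks}
Every non-zero image in $L^p$, $1\le p<\infty$, has a landmark. So does every image in an open dense subset of $V^{M_0}$.
\end{lem}
The proof is given in Appendix~\ref{app:landmarks}.

\section{Intuition and outline of proof}

\subsection{Intuition}

Any network can be made covariant by averaging it over a compact group. In general, the average of a ReLU network over all rotations needs a continuum of channels. The average of a \emph{polynomial}, however, is a polynomial of no higher degree. We therefore look for a class of ReLU networks that evaluate polynomials exactly. Three ideas lead to such a class.
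\begin{enumerate}[(i)]
\item \emph{A filter can act as a non-linearity.} For a test function $g$ on $\R$,
\begin{equation}\label{eq:taylor}
\int g''(z)\,(s+a-z)_+\,dz=g(s+a).
\end{equation}
Suppose that a feature map is a ramp $s\mapsto s+a$ in some spatial direction. A ReLU followed by the filter $g''$ then applies $g$ to it. If $g$ is the square on the relevant interval, four channels multiply two numbers exactly, because $(s+a+b)^2-(s+a)^2-(s+b)^2+s^2=2ab$.
\item \emph{An isolated object supplies ramps.} A CNN has no access to absolute position. But convolving an isolated blob with a filter that is linear on a large ball gives an exact ramp centred on the blob. Polynomial filters give the moments of the blob in the same way.
\item \emph{Any image can be turned into isolated objects.} A radial centre--surround filter followed by a ReLU leaves only well-separated blobs, if any. Near a landmark we can make sure that a blob survives, and that it carries as much information about the image as we need.
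\end{enumerate}

\subsection{Outline of proof}

\subsubsection{Single-object case}
Lemma~\ref{lem:ramp} extends (\ref{eq:taylor}) to $\R^N$. Proposition~\ref{pro:exact} applies it twice to evaluate any polynomial in the moments of an object. Affine moment invariants then give Theorem~\ref{thm:affine}.

\subsubsection{General case}
Lemma~\ref{lem:clusters} performs the same computation on a feature map made of separated blobs, and removes all responses between them. Lemma~\ref{lem:carrier} produces such feature maps with radial filters, and Lemma~\ref{lem:patch} shows that a small blob can encode the image. The resulting networks depend linearly on a polynomial. In Theorem~\ref{thm:main} we choose this polynomial by the Stone--Weierstrass theorem and average it over the group.

\section{Exact covariance in the single-object case}

\subsection{Filters as non-linearities}

\begin{lem}\label{lem:ramp}
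Let $e$ be a unit vector, $p$ a polynomial in one variable, $n\ge0$ and $R>0$. There is a test function $\la$ supported in $B_{R+2}$ with the following property. Let $u(y)=e\cdot y+q(y)$, where $q$ is a polynomial of degree at most $n$ that is constant in the direction $e$. If $|u|\le R$ on $x+(B_1\cap e^\perp)$, then
\[
(\la*u_+)(x)=p(u(x)).
\]
\end{lem}

\begin{proof}
Use coordinates $(s,y')\in\R\times e^\perp$, so that $u=s+q(y')$. Let $g$ be a test function supported in $[-R-1,R+1]$ and equal to $p$ on $[-R,R]$. Let $\omega$ be a test function on $e^\perp$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,n\deg p$. Convolution with $\omega$ fixes all polynomials of degree at most $n\deg p$. Put $\la(s,y')=g''(s)\omega(y')$. For $x=(s,x')$, equation (\ref{eq:taylor}) gives
\[
(\la*u_+)(x)=\int\omega(y')\,g\big(s+q(x'-y')\big)\,dy' .
\]
By the bound on $u$, we may replace $g$ by $p$. The integral is then $p(s+q(x'))$. \qed
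\end{proof}

To pass to several variables we use a standard fact about ridge polynomials \cite{pinkus}.

\begin{lem}\label{lem:ridge}
Let $U$ be a set of linear forms on $\R^d$ whose scalar multiples cover a non-empty open set. The powers $\ell^n$, $\ell\in U$, span the homogeneous polynomials of degree $n$. Hence every polynomial on $\R^d$ is a finite sum $\sum_kp_k\circ\ell_k$ with $\ell_k\in U$ and $p_k$ polynomials in one variable.
\end{lem}

\begin{proof}
If a linear functional $\varphi$ annihilates these powers, the polynomial $\ell\mapsto\varphi(\ell^n)$ vanishes on an open set. Its coefficients are non-zero multiples of the values of $\varphi$ on the monomials, so $\varphi=0$. \qed
\end{proof}

\subsection{Exact evaluation of polynomials in the moments}

\begin{defi}
An \textbf{object} is a finite tuple $w=(w_j)$ of non-negative, integrable, compactly supported functions, not all zero. Its \textbf{mass} and its \textbf{normalized moments} about $x$ are
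\[
m=\sum_j\int w_j,\qquad a_{j,\alpha}(x)=\frac1m\int(z-x)^\alpha w_j(z)\,dz ,
\]
where $\alpha$ is a multi-index. Its \textbf{centroid} is $c=m^{-1}\sum_j\int z\,w_j(z)\,dz$. Given $\eta>0$, we put $t=\min(1,\eta/m)$.
\end{defi}

The vector $c-x$ is a linear function of $a(x)$. We write $|w|=\sum_j|w_j|$.

\begin{pro}\label{pro:exact}
Let $r,\eta>0$, and let $Q$ be a polynomial in $t$ and finitely many of the $a_{j,\alpha}$. There is a ReLU CNN $A_Q$ of depth three such that
\begin{equation}\label{eq:exact}
A_Qw(x)=m\,Q(a(x),t)\qquad\text{for every object $w$ supported in }B(x,r).
\end{equation}
For arbitrary inputs, $A_Qw(x)$ depends only on $w$ in $B(x,28r)$, and for some constant $L$
\begin{equation}\label{eq:lip}
|A_Qw(x)|\le L\int_{B(x,28r)}|w| .
\end{equation}
\end{pro}

It will matter that the radius $28r$ does not depend on $Q$.

\begin{proof}
Rescaling space changes only $Q$ and $\eta$, so we take $r=1$. By translation covariance we take $x=0$. Let $w$ be an object supported in $B_1$, so that $|c|\le1$. None of the filters chosen below depends on $w$.

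\emph{First convolution.} Take a filter that equals $(-z)^\alpha$ on $B_{14}$ and is supported in $B_{15}$. Applied to $w_j$ it gives $m\,a_{j,\alpha}(y)$ for $y\in B_{13}$. Thus $m$ times any linear function of $a(y)$ is available on $B_{13}$ as input to the first ReLU.

\emph{Second convolution.} Let $\bar a=a(c)$ denote the central moments. We claim that
\begin{equation}\label{eq:available}
m\,(y-c),\qquad m\,t,\qquad m\,\bar a_{j,\alpha}
\end{equation}
are available for $y\in B_4$ as inputs to the second ReLU. The components of $m(y-c)$ are differences of two ReLU channels, and so is $mt=m_+-(m-\eta)_+$. They are affine in $y$, so a mollifier supported in $B_1$ reproduces them.

By Lemma~\ref{lem:ridge}, $\bar a_{j,\alpha}$ is a fixed linear combination of the numbers
\[
S=\frac1m\int\big(\theta\cdot(z-c)\big)^nw_j(z)\,dz,\qquad|\theta|=1,\quad n=|\alpha| .
\]
Fix $\theta$, and put $X(y)=\theta\cdot(c-y)$ and $X_i(y)=m^{-1}\int(\theta\cdot(z-y))^iw_j(z)\,dz$. These are linear in $a(y)$, are polynomials in $\theta\cdot y$, and are bounded on $B_5$ independently of $w$. For every $y$,
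\[
S=\sum_{i=0}^n\binom ni X_i(y)\,(-X(y))^{n-i}.
\]
Since $N\ge2$, there is a unit vector $e\perp\theta$. Regard the right-hand side as a polynomial in $X,X_0,\dots,X_n$ and the extra variable $e\cdot(y-c)$. Lemma~\ref{lem:ridge} gives
\[
S=\sum_kp_k(u_k(y)),\qquad u_k(y)=e\cdot(y-c)+\ell_k\big(X(y),X_0(y),\dots,X_n(y)\big),
\]
with linear forms $\ell_k$ so small that the last term has modulus at most one on $B_5$. Then $|u_k|\le7$ on $B_5$, and $u_k(y)-e\cdot y$ is a polynomial of degree at most $\max(n,1)$ that is constant in the direction $e$. The first layer can compute $(mu_k)_+=m(u_k)_+$ on $B_{13}$. By Lemma~\ref{lem:ramp}, a filter supported in $B_9$ turns this into $m\,p_k(u_k)$ on $B_4$. Summing over $k$ gives $mS$ on $B_4$ and proves the claim.

\emph{Third convolution.} By the binomial theorem, $Q(a(y),t)$ is a polynomial in $y-c$, $\bar a$ and $t$. We have $|\bar a_{j,\alpha}|\le2^{|\alpha|}$ and $0<t\le1$. Lemma~\ref{lem:ridge} therefore gives new polynomials and forms with
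\[
Q(a(y),t)=\sum_kp_k(u_k(y)),\qquad u_k(y)=e_k\cdot(y-c)+\ell_k(\bar a,t),
\]
where $|e_k|=1$ and $|\ell_k(\bar a,t)|\le1$. By (\ref{eq:available}), the second layer can compute $m(u_k)_+$ on $B_4$. Since $|u_k|\le2$ on $e_k^\perp$, Lemma~\ref{lem:ramp} provides a filter supported in $B_4$ that returns $m\,p_k(u_k(0))$ at the origin. The sum over $k$ is (\ref{eq:exact}).

The filter radii add up to $15+9+4=28$. The only non-zero bias is $-\eta$, so every channel vanishes for $w=0$. Inequality (\ref{eq:lip}) follows because the filters are bounded and the ReLU is Lipschitz. \qed
\end{proof}

\subsection{Affine moment invariants}

Call two pairs $(f,x)$ and $(f',x')$ \textbf{affinely equivalent} if $f'=\T_hf$ and $x'=hx$ for an invertible affine map $h$. For objects $f$, let $\mathcal I$ be the algebra of polynomials in $1/m$ and $a(x)$ that agree on equivalent pairs. These are moment invariants of the classical kind \cite{hu,flusser}. We need to know that there are enough of them.

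\begin{lem}\label{lem:complete}
If $f,f'$ are objects and all elements of $\mathcal I$ agree at $(f,x)$ and $(f',x')$, then the two pairs are affinely equivalent.
\end{lem}

\begin{proof}
Let $d\nu_j(z)=m^{-1}f_j(x+z)\,dz$. The matrix $\Sigma=\sum_j\int zz^Td\nu_j$ is positive definite. An affine map with linear part $h$ pushes $\nu_j$ forward by $h$, multiplies $m$ by $|\det h|$, and replaces $\Sigma$ by $h\Sigma h^T$. Put $q(z,z')=m^{-2}z^T\adj(\Sigma)z'$, where $\adj$ is the adjugate matrix. It follows that $\mathcal I$ contains $m^{-2}\det\Sigma$ and all the integrals
\begin{equation}\label{eq:graph}
\int\prod_{k\le l}q(z_k,z_l)^{n_{kl}}\,d\nu_{j_1}(z_1)\cdots d\nu_{j_n}(z_n).
\end{equation}

Replace both pairs by equivalent ones with $x=x'=0$ and $\Sigma=\Sigma'=I$. The first invariant gives $m=m'$, and now $q(z,z')=m^{-2}z\cdot z'$. A polynomial in the moments is a sum of integrals of polynomials $p(z_1,\dots,z_n)$ against products of the $\nu_j$. If it is $O(N)$-invariant, we may average each $p$ over $O(N)$. By the first fundamental theorem for $O(N)$ \cite{weyl}, an invariant $p$ is a polynomial in the inner products $z_k\cdot z_l$. So (\ref{eq:graph}) shows that all $O(N)$-invariant polynomials in the moments agree for $f$ and $f'$.

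Invariant polynomials separate the orbits of a compact linear group. Hence, for each $n$, some $h_n\in O(N)$ makes the moments of $\T_{h_n}f$ and $f'$ agree up to order $n$. A limit point $h$ of the $h_n$ makes all moments agree. The supports are compact, so $f'=\T_hf$. \qed
\end{proof}

\subsection{Conclusions in the single-object case}

Fix $R,\eta>0$, and let $\Ob$ be the set of non-negative images that are supported in $B_R$ and have mass at least $\eta$.

\begin{thm}\label{thm:affine}
Let $K\subset\Ob$ be compact, and let $\La:K\times B_R\to\R$ be continuous and equal on affinely equivalent pairs. For every $\eps>0$ there is a ReLU CNN $\Ga$ of depth three such that
\begin{enumerate}[(i)]
\item $|\Ga f(x)-\La(f,x)|\le\eps$ on $K\times B_R$;
\item $(\T_h^{-1}\Ga\T_hf)(x)=\Ga f(x)$ for every invertible affine map $h$, whenever $f,\T_hf\in\Ob$ and $x,hx\in B_R$.
\end{enumerate}
\end{thm}

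\begin{proof}
The elements of $\mathcal I$ are continuous on $K\times B_R$. By Lemma~\ref{lem:complete}, they separate any two points at which $\La$ differs. By the Stone--Weierstrass theorem, some $P(a,1/m)\in\mathcal I$ is within $\eps$ of $\La$. On $\Ob$ we have $1/m=t/\eta$. Apply Proposition~\ref{pro:exact} with $r=2R$ and $Q(a,t)=(t/\eta)P(a,t/\eta)$. The network $\Ga=A_Q$ equals $P$ on all of $\Ob\times B_R$, which gives both statements. \qed
\end{proof}

Thus, an inverse spatial transformation of the feature maps can undo scalings and shears exactly, on objects that remain visible. This is consistent with \cite{source}, whose argument shows why both bounds are needed. Without the bound on the mass, shrinking $f$ towards the origin gives $\mu_\Ga(f)=\mu_\Ga(0)$ by continuity. Without the bound on the support, the bound on the mass has no effect, since mass can be added far outside the receptive field.

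\section{Exact covariance in the general case}

We now ask for covariance on \emph{all} images, however cluttered.

\subsection{Sparse feature maps}

\begin{defi}
A finite tuple $w$ of continuous non-negative functions is \textbf{$D$-sparse} if no two points of $\{w\ne0\}$ have their distance in $[D,200D]$.
\end{defi}

For such $w$, being at distance less than $D$ is an equivalence relation on $\{w\neq0\}$. We call its classes \textbf{clusters}. They are open, have diameter at most $D$, and are at least $200D$ apart. The restriction of $w$ to a cluster $C$ is an object, with data $m_C,c_C,a^C,t_C$, and $C\subset B(c_C,D)$. Put $\Pi_C(x)=4D^2-|x-c_C|^2$. This is a fixed polynomial $\Pi$ evaluated at $a^C(x)$. For a polynomial $Q(a,t)$ define
\begin{equation}\label{eq:Z}
Z_Qw(x)=\sum_Cm_C\,\big(\Pi_C(x)\big)_+\,Q\big(a^C(x),t_C\big).
\end{equation}
At each $x$, at most one term is non-zero.

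\begin{lem}\label{lem:clusters}
Given $D,\eta>0$ and $Q$, there are ReLU CNNs $A,A'$ of depth three such that $Z_Qw=(Aw)_+-(A'w)_+$ for every $D$-sparse $w$.
\end{lem}

\begin{proof}
Let $b$ be a bound for $|Q(a(x),t)|$ over all objects supported in $B(x,5D)$. Apply Proposition~\ref{pro:exact} with $r=5D$ to the polynomials $(Q+b)\Pi$ and $b\Pi$, and let $L$ serve in (\ref{eq:lip}) for both. Choose $\psi\ge0$ that equals $L$ for $4D\le|z|\le140D$ and vanishes on $B_{3D}$ and outside $B_{150D}$. We can take $\psi$ to be a non-negative test function convolved with two narrow mollifiers. Then a ReLU CNN of depth three computes $\psi*|w|$ for non-negative $w$. Set
\[
Aw=A_{(Q+b)\Pi}\,w-\psi*|w|,\qquad A'w=A_{b\Pi}\,w-\psi*|w| .
\]

Suppose first that a cluster $C$ meets $B(x,4D)$. Then $C\subset B(x,5D)$ and no other cluster meets $B(x,150D)$, so (\ref{eq:exact}) applies with the data of $C$. If $\Pi_C(x)>0$, then $C\subset B(x,3D)$ and $\psi*|w|(x)=0$. In this case $Aw(x)$ and $A'w(x)$ are non-negative and differ by $Z_Qw(x)$. If $\Pi_C(x)\le0$, both are non-positive, and $Z_Qw(x)=0$.

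Suppose next that no cluster meets $B(x,4D)$. Then $Z_Qw(x)=0$, and (\ref{eq:lip}) shows that $Aw(x)$ and $A'w(x)$ are non-positive. \qed
\end{proof}

\subsection{Selecting landmarks with radial filters}

\begin{lem}\label{lem:carrier}
Let $x_0$ be a landmark of $f^0$. There are $D>0$ and a scalar ReLU CNN $E$ of depth two, with radial filters, such that
\begin{enumerate}[(i)]
\item $(Ef)_+$ is $D$-sparse for every image $f$;
\item $Ef^0(x_0)>0$;
\item $E$ maps the zero image to a negative constant.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $R$ so that no point of the shell $\Omega=\{x:R\le|x-x_0|\le602R\}$ looks like $x_0$. Depending on the type of landmark, any large or any small $R$ will do. Let $\chi,\psi$ be radial test functions with values in $[0,1]$, as follows: $\chi$ is supported in $B_R$ with $\chi(0)>0$, and $\psi$ is supported in $\{R\le|z|\le602R\}$ and equals one for $2R\le|z|\le601R$.

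By compactness of $\Omega$, there is a finite vector $uf=(\la_k*f_{l_k})_{k\le n}$ of radial filter responses such that $uf^0(x_0)\notin uf^0(\Omega)$. Take a continuous $S_0\ge0$ on $\R^n$ that vanishes on $uf^0(\Omega)$ and is positive at $uf^0(x_0)$. Then
\begin{equation}\label{eq:fires}
\big((\chi-\psi)*S_0(uf^0)\big)(x_0)>0 .
\end{equation}
Let the cube $[-b,b]^n$ contain $uf^0(B(x_0,602R))$. Linear combinations of ReLUs of affine functions are uniformly dense in the continuous functions on this cube \cite{pinkus}. Choose such a combination $S_1$ within $\gamma$ of $S_0+2\gamma$ on the cube, where $\gamma>0$. Let $L$ be its Lipschitz constant for the $\ell^1$ norm, and put
\[
S(v)=S_1(v)+L\sum_k\big((v_k-b)_++(-v_k-b)_+\big).
\]
Then $S\ge\gamma$ on all of $\R^n$. Define $Ef=(\chi-\psi)*S(uf)$. For small $\gamma$, (ii) follows from (\ref{eq:fires}). Statement (iii) holds because $S(0)>0$ and $\int\chi<\int\psi$.

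For (i), let $D=3R$ and $s=S(uf)\ge0$. If $D\le|y-y'|\le200D$, then $\psi(y-\cdot)=1$ on $B(y',R)$, so $\psi*s(y)\ge\chi*s(y')$. The same holds with $y$ and $y'$ exchanged. Adding the two inequalities gives $Ef(y)+Ef(y')\le0$, so these two values are not both positive. \qed
\end{proof}

\subsection{Radial responses on a small ball determine the image}

The next lemma is a form of the classical uniqueness theorem for spherical means \cite{courant}.

\begin{lem}\label{lem:patch}
Let $f\in V$ and $\delta>0$. If $\kappa*\la*f$ vanishes on $B_\delta$ for all mollifiers $\kappa$ and radial test functions $\la$, then $f=0$.
\end{lem}

\begin{proof}
Letting $\kappa$ shrink gives $\la*f=0$ on $B_\delta$. Differentiating at the origin shows that $f$ annihilates the span of all derivatives of radial test functions. This span contains $z^\alpha g(|z|^2)$ for every test function $g$ on $\R$. To see this, take a test function $G$ with $G'=g$ on $[0,\infty)$ and use induction on $|\alpha|$ with
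\[
2z_k\,z^\alpha g(|z|^2)=\partial_k\big(z^\alpha G(|z|^2)\big)-(\partial_kz^\alpha)\,G(|z|^2).
\]
Hence the compactly supported function $g(|z|^2)f(z)$ has all moments zero, and so it vanishes. \qed
\end{proof}

\subsection{Conclusions in the general case}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $N\ge2$, let $H\subset O(N)$ be a closed subgroup, and let $\rho:H\to O(M)$ be a continuous representation. Let $K\subset V^{M_0}$ be compact and $H$-invariant, and let $\mu:K\to\R^M$ be continuous with $\mu(\T_hf)=\rho(h)\mu(f)$. Assume that every $f\in K$ with $\mu(f)\neq0$ has a landmark.

Then for every $\eps>0$ there is a ReLU CNN $\Ga$ of depth six that is $(H,\rho)$-covariant on all of $V^{M_0}$ and satisfies $|\mu_\Ga-\mu|\le\eps$ on $K$.
\end{thm}

\begin{proof}
Let $K_0\subset K$ be a compact set of images with landmarks such that $|\mu|\le\eps/2$ on $K\setminus K_0$. For example, take $K_0=\{|\mu|\ge\eps/2\}$. If $K_0$ is empty, take $\Ga=0$.

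\emph{Step 1: weights near landmarks.} By Lemma~\ref{lem:carrier} and compactness, there are networks $E_1,\dots,E_n$ as in that lemma, with scales $D_i$, and a radius $R$, such that $\max_i\max_{B_R}E_if>0$ on $K_0$. After multiplying the $E_i$ by a positive constant, this maximum is at least $4$ on $K_0$.

Let $Y=K\times B_{R+1}$. Choose $\delta>0$, at most $1$ and at most every $D_i/2$, such that each $E_if$ varies by at most one on $B(y,\delta)$ for all $(f,y)\in Y$. Let $\beta$ be a mollifier supported in $B_\delta$. Let $\zeta\ge0$ be a radial test function that is supported in $B_{R+1}$ and equals one on $B_R$. Put
\[
\theta_i(f,y)=\big((\beta*(E_if)_+)(y)-2\big)_+,\qquad\Theta(f)=\sum_i\int\zeta(y)\,\theta_i(f,y)\,dy .
\]
The function $\Theta$ is continuous and has a positive minimum $\Theta_0$ on $K_0$. With $\Phi=\mu/\max(\Theta,\Theta_0)$ we have
\begin{equation}\label{eq:step1}
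|\Theta\,\Phi-\mu|\le\eps/2\qquad\text{on }K .
\end{equation}

\emph{Step 2: writing the image into the clusters.} Let $\eps'>0$. Consider the functions
\[
I(f,y)=\int g(z)\,(\kappa*\la*f_l)(y+z)\,dz ,
\]
where $g$ is continuous and supported in $B_\delta$, $\kappa$ is a mollifier and $\la$ is a radial test function. By Lemma~\ref{lem:patch}, these functions and the coordinates of $y$ separate the points of $Y$. By the Stone--Weierstrass theorem there are finitely many of them, $I_1,\dots,I_J$, and an $\R^M$-valued polynomial $P$ such that
\begin{equation}\label{eq:step2}
|P(y,I_1,\dots,I_J)-\Phi(f)|\le\eps'\qquad\text{on }Y .
\end{equation}
Let $g_j,\kappa_j,\la_j,l_j$ be the data of $I_j$, and define
\[
v_j=\kappa_j*\big(\tfrac12+\tau\la_j*f_{l_j}\big)_+ .
\]
For every image, $v_j\ge0$. We take $\tau>0$ so small that, for $f\in K$, we have $v_j=\frac12+\tau\kappa_j*\la_j*f_{l_j}\le1$ on $B_{R+2}$. The second layer of our network consists of the channels
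\[
w^i_0=(E_if)_+,\qquad w^i_j=(E_if-v_j)_+\qquad(1\le i\le n,\ 1\le j\le J).
\]
Since $w^i_j\le w^i_0$, the tuple $w^i$ is $D_i$-sparse \emph{for every image}. All filters used so far are radial, so $f\mapsto w^i$ commutes with $\T_h$ for $h\in O(N)$.

Let $(f,y)\in Y$ and $\theta_i(f,y)>0$. Then $E_if$ exceeds $2$ somewhere on $B(y,\delta)$, and hence exceeds $1$ everywhere on it. So $w^i_0-w^i_j=v_j$ on this ball. It follows that on all of $Y$
\begin{equation}\label{eq:decode}
\theta_i(f,y)\,P(y,I_1,\dots,I_J)=F\big(y,w^i(y+\cdot)\big),
\end{equation}
where
\[
F(y,w)=\Big(\int\beta w_0-2\Big)_+\,P\Big(y,\Big(\frac1\tau\int g_j\,\big(w_0-w_j-\tfrac12\big)\Big)_{j\le J}\Big).
\]
This formula also makes sense for a tuple $w$ of finite measures, and it is continuous in the weak-$*$ topology.

\emph{Step 3: reduction to polynomials in the moments.} Fix $i$, write $D=D_i$, and let $\eta=2/\max\beta$. Let $\mathcal P$ be the weak-$*$ compact set of $(J+1)$-tuples of non-negative measures on $B_{3D}$ with total mass one. For $(f,y)\in Y$ there are two cases.

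If no cluster $C$ of $w^i$ has $\Pi_C(y)>0$, then $w^i$ vanishes on $B(y,\delta)$. Both (\ref{eq:decode}) and every $Z_Qw^i(y)$ are then zero.

Otherwise exactly one cluster $C$ has $\Pi_C(y)>0$, and no other cluster meets $B(y,\delta)$. Translating it by $-y$ and dividing by its mass $m$ gives an element $\nu\in\mathcal P$ whose moments are $a^C(y)$. The value of (\ref{eq:decode}) is $F(y,m\nu)$. By compactness, $m$ has an upper bound $m_1$ that is independent of $(f,y)$, so $t\ge t_0:=\min(1,\eta/m_1)$. Define a continuous function on $\mathcal P\times[t_0,1]\times B_{R+1}$ by
\[
G(\nu,t,y)=\frac t\eta\cdot\frac{F(y,\eta\nu/t)}{\max(\Pi(\nu),D^2)},
\]
where $\Pi(\nu)$ is $\Pi$ evaluated at the moments of $\nu$. We claim that
\begin{equation}\label{eq:G}
F(y,m\nu)=m\,\Pi_C(y)\,G(\nu,t,y).
\end{equation}
If $m\le\eta$, then $t=1$ and both sides vanish by the choice of $\eta$. If $m>\eta$, then $\eta/t=m$. In addition, $F(y,m\nu)\ne0$ forces $C$ to meet $B(y,\delta)$, so that $|y-c_C|\le3D/2$ and $\Pi_C(y)\ge D^2$. This proves (\ref{eq:G}).

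The moments separate the points of $\mathcal P$. So $G$ is a uniform limit of $\R^M$-valued polynomials in $(a,t,y)$. Since $m\Pi_C(y)\le4D^2m_1$, one such polynomial $Q_i$ satisfies
\begin{equation}\label{eq:step3}
\big|Z_{Q_i(\cdot,\cdot,y)}w^i(y)-\theta_i(f,y)P(y,I_1,\dots,I_J)\big|\le\eps'\qquad\text{on }Y .
\end{equation}

\emph{Step 4: the network.} For any tuple $Q=(Q_1,\dots,Q_n)$ of $\R^M$-valued polynomials in $(a,t,y)$, and any image $f$, put
\begin{equation}\label{eq:net}
\Ga_Qf(x)=\sum_i\int\zeta(y)\,Z_{Q_i(\cdot,\cdot,y)}w^i(x+y)\,dy ,
\end{equation}
where the $i$th term uses the scale $D_i$. This is a ReLU CNN of depth six. Indeed, write $Q_i=\sum_\alpha Q_{i,\alpha}(a,t)\,y^\alpha$. Layers one and two compute the $w^i$. By Lemma~\ref{lem:clusters}, each component of $Z_{Q_{i,\alpha}}w^i$ is a difference of two channels of layer five. Layer six applies the filters $\pm\zeta(y)(-y)^\alpha$ and sums.

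For the polynomials from Step 3, (\ref{eq:step2}) and (\ref{eq:step3}) give
\[
|\Ga_Qf(0)-\Theta(f)\Phi(f)|\le\eps'\Big(\max_K\Theta+n\int\zeta\Big),\qquad f\in K .
\]
Together with (\ref{eq:step1}), this shows that $|\mu_{\Ga_Q}-\mu|\le\eps$ on $K$ once $\eps'$ is small.

\emph{Step 5: averaging.} Let $f$ be any image and $h\in H$. Replacing $f$ by $\T_hf$ moves each cluster $C$ to $hC$ and preserves its mass. Moreover, $\Pi_{hC}(hy)=\Pi_C(y)$ and $a^{hC}(hy)=h\cdot a^C(y)$, where $h$ acts linearly on the moments of each order. Substituting $y\mapsto hy$ in (\ref{eq:net}) gives
\[
\mu_{\Ga_Q}(\T_hf)=\mu_{\Ga_{Q^h}}(f),\qquad Q^h_i(a,t,y)=Q_i(h\cdot a,t,hy).
\]
The $Q^h$ lie in a finite-dimensional space, so the Haar average $\bar Q=\int_H\rho(h)^{-1}Q^h\,dh$ is again a tuple of polynomials. Let $\Ga=\Ga_{\bar Q}$. Since (\ref{eq:net}) is linear in $Q$,
\[
\mu_\Ga(f)=\int_H\rho(h)^{-1}\mu_{\Ga_Q}(\T_hf)\,dh\qquad\text{for every image }f .
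\]
Invariance of the Haar measure shows that $\Ga$ is $(H,\rho)$-covariant. For $f\in K$ the integrand is within $\eps$ of $\rho(h)^{-1}\mu(\T_hf)=\mu(f)$, and hence so is $\mu_\Ga(f)$. \qed
\end{proof}

For images of finite energy the landmark condition disappears, and the approximation holds in norm over the whole domain. The case $p=q=2$ with planar rotations is the setting of \cite{yarotsky}.

\begin{cor}\label{cor:Lp}
Let $N\ge2$, let $H\subset GL(N)$ be a compact group with a continuous representation $\rho$ on $\R^M$, and let $1\le p,q<\infty$. Let $\La:L^p(\R^N;\R^{M_0})\to L^q(\R^N;\R^M)$ be continuous and $(H,\rho)$-covariant. For every compact $K\subset L^p$ and every $\eps>0$, there is an $(H,\rho)$-covariant ReLU CNN $\Ga$ of depth six with
\[
\sup_{f\in K}\|\Ga f-\La f\|_q\le\eps .
\]
\end{cor}
The proof is given in Appendix~\ref{app:Lp}.

Two further statements show that compactness of the group is needed, and that the construction cannot be made layerwise. The first is the argument of \cite{source}, stated for groups in any dimension. Note that a bounded subgroup of $GL(N)$ has compact closure.

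\begin{pro}\label{pro:unbounded}
If $H\subset GL(N)$ is an unbounded group and a ReLU CNN satisfies $\T_h^{-1}\Ga\T_h=\Ga$ for all $h\in H$, then $\Ga$ is constant.
\end{pro}

\begin{proof}
Let $\mu_\Ga$ depend only on the ball $B$ around the origin, and let $f$ be bounded. Then $\mu_\Ga(f)=\mu_\Ga(1_B\T_h(1_Bf))$ for all $h\in H$. Choose $h$ with $\|h^{-1}\|\to\infty$. The set $hB$ then lies in a slab whose width tends to zero, so $1_B\T_h(1_Bf)\to0$ in $L^1$. Hence $\mu_\Ga(f)=\mu_\Ga(0)$, and bounded images are dense. \qed
\end{proof}

Call a ReLU CNN \textbf{layerwise covariant} if the channels of each layer carry a continuous representation $\rho_i$ of $H$, trivial for $i=0$, with two properties: the $i$th convolution, with its bias, intertwines $\rho_{i-1}(h)\T_h$ and $\rho_i(h)\T_h$; and in hidden layers $\rho_i(h)$ commutes with the ReLU.

\begin{pro}\label{pro:layerwise}
For $H=SO(N)$, $N\ge2$, and scalar outputs with trivial $\rho$, there is a covariant ReLU CNN of depth six that is not a pointwise limit of layerwise covariant ReLU CNNs, whatever their depth and width.
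\end{pro}

\begin{proof}
We first recall the argument of \cite{pacini}. If $\rho_i(h)$ commutes with the ReLU, then it and its inverse preserve the positive orthant. It is therefore a permutation matrix times a positive diagonal matrix. Since $H$ is compact and connected, $\rho_i$ is trivial. All filters of a layerwise covariant network are then radial, so its generator takes the same value on an image and on its mirror image.

Let $f$ consist of $N$ narrow radial bumps of different heights, centred at the standard basis vectors. Its mirror image in a hyperplane through the origin is not a rotated copy of $f$. Let $K$ be the union of the two $H$-orbits, with $\mu=1$ on one and $\mu=-1$ on the other. By Lemma~\ref{lem:landmarks} and Theorem~\ref{thm:main} with $\eps=1/2$, some covariant network separates the two images. \qed
\end{proof}

\section{Summary and conclusions}

We have determined what spatial alignment of feature maps costs in expressive power, for continuous ReLU CNNs in dimension at least two and for images of finite energy. If alignment is required on all images under an unbounded group, only constant networks remain, as found in \cite{source}. Under a compact group nothing is lost: exactly covariant networks of depth six approximate every continuous covariant operator on compact sets. They need no special non-linearity and only finitely many channels, and they can also produce vector and tensor fields. For rotations they are strictly more expressive than layerwise covariant ReLU networks. For scalings and shears, exact covariance and universality are recovered on non-negative objects that stay within a fixed field of view and above a fixed mass.

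Some questions remain. Our networks are exactly covariant on images without landmarks, such as infinite straight edges, but we have not shown that they can approximate an arbitrary target there. We also do not know whether depth six is optimal, or how many channels a given accuracy requires.

\appendix
\section{Appendix}

\subsection{Proof that images with landmarks are typical}\label{app:landmarks}

\begin{proof}[of Lemma~\ref{lem:landmarks}]
If $f\in L^p$ is non-zero, then $\la*f(x_0)\ne0$ for some mollifier $\la$ and some point $x_0$. Since $\la*f$ tends to zero at infinity, the set of points that look like $x_0$ is bounded.

Next, take non-zero radial test functions $\la_1,\dots,\la_N$ with disjoint supports. The $N^2$ functions $\partial_k\la_j$ are linearly independent. Hence the continuous linear map that sends $f$ to the matrix $\big(\partial_k(\la_j*f_1)(0)\big)_{j,k}$ is surjective. The images for which this matrix is invertible therefore form an open dense set. For each of them, the map $x\mapsto(\la_j*f_1(x))_j$ is injective near the origin by the inverse function theorem. So the origin is a landmark. \qed
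\end{proof}

\subsection{Proof of universality on finite-energy images}\label{app:Lp}

\begin{proof}[of Corollary~\ref{cor:Lp}]
Assume that $H\subset O(N)$ and that $\rho$ is orthogonal, and enlarge $K$ so that it is $H$-invariant. Note that $\La0=0$, since $\La0$ is translation invariant and lies in $L^q$.

For $\gamma>0$ let $S(v)=(1-\gamma/|v|)_+v$ on $\R^M$, with $S(0)=0$. Put $\La'f=S(\kappa*\La f)$ for a mollifier $\kappa$. This operator is $(H,\rho)$-covariant. Both $S$ and convolution with $\kappa$ are $1$-Lipschitz on $L^q$, and they converge pointwise to the identity as $\gamma$ and the support of $\kappa$ shrink. Since $\La(K)$ is compact, we can arrange that $\|\La'f-\La f\|_q\le\eps/2$ on $K$. The functions $\kappa*\La f$ tend to zero at infinity uniformly over $K$. So the $\La'f$, $f\in K$, vanish outside a common ball.

Let $K^*=\{\D_xf:f\in K,\ x\in\R^N\}\cup\{0\}$. Any sequence $\D_{x_k}f^k$ with $f^k\in K$ has a subsequence along which $f^k$ converges in $L^p$ and $x_k$ either converges or tends to infinity. In the first case the subsequence converges in $L^p$. In the second case it tends to zero in $V^{M_0}$, and $(\kappa*\La\D_{x_k}f^k)(0)\to0$. Hence $K^*$ is compact in $V^{M_0}$, and $f\mapsto(\kappa*\La f)(0)$ is continuous on it.

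Apply the proof of Theorem~\ref{thm:main} to $K^*$ and $\mu(f)=\La'f(0)$, with
\[
K_0=\{f\in K^*:|(\kappa*\La f)(0)|\ge\gamma\}.
\]
This set is compact and does not contain $0$, so its members have landmarks by Lemma~\ref{lem:landmarks}. Since $\mu$ vanishes outside $K_0$, the same $K_0$, and hence the same $E_i$, $D_i$ and $\zeta$, serve for every accuracy $\eps''>0$. We obtain covariant networks of the form (\ref{eq:net}) with $|\Ga f(x)-\La'f(x)|\le\eps''$ for all $f\in K$ and all $x\in\R^N$.

By Lemma~\ref{lem:carrier}(iii), there is a ball outside which $E_if<0$ for all $i$ and all $f\in K$. By (\ref{eq:Z}) and (\ref{eq:net}), the functions $\Ga f$, $f\in K$, then vanish outside a ball that does not depend on $\eps''$. Thus $\|\Ga f-\La'f\|_q\le\eps/2$ on $K$ once $\eps''$ is small. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{stn}
Jaderberg, M., Simonyan, K., Zisserman, A., Kavukcuoglu, K.:
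Spatial transformer networks. In: Advances in Neural Information Processing Systems (2015)

\bibitem{source}
Jansson, Y., Maydanskiy, M., Finnveden, L., Lindeberg, T.:
Inability of spatial transformations of CNN feature maps to support invariant recognition. arXiv:2004.14716 (2020)

\bibitem{pacini}
Pacini, M., Dong, X., Lepri, B., Santin, G.:
A characterization theorem for equivariant networks with point-wise activations. arXiv:2401.09235 (2024)

\bibitem{worrall}
Worrall, D.E., Garbin, S.J., Turmukhambetov, D., Brostow, G.J.:
Harmonic networks: Deep translation and rotation equivariance. In: Computer Vision and Pattern Recognition (2017)

\bibitem{weiler}
Weiler, M., Cesa, G.:
General E(2)-equivariant steerable CNNs. In: Advances in Neural Information Processing Systems (2019)

\bibitem{franzen}
Franzen, D., Wand, M.:
General nonlinearities in SO(2)-equivariant CNNs. In: Advances in Neural Information Processing Systems (2021)

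\bibitem{yarotsky}
Yarotsky, D.:
Universal approximations of invariant maps by neural networks. Constructive Approximation \textbf{55} (2022) 407--474

\bibitem{dymmaron}
Dym, N., Maron, H.:
On the universality of rotation equivariant point cloud networks. arXiv:2010.02449 (2020)

\bibitem{kumagai}
Kumagai, W., Sannai, A.:
Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882 (2020)

\bibitem{elesedy}
Elesedy, B., Zaidi, S.:
Provably strict generalisation benefit for equivariant models. In: International Conference on Machine Learning (2021)

\bibitem{bokman}
B\"okman, G., Kahl, F.:
Investigating how ReLU-networks encode symmetries. In: Advances in Neural Information Processing Systems (2023)

\bibitem{shahverdi}
Shahverdi, V., Marchetti, G.L., B\"okman, G., Kohn, K.:
Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645 (2026)

\bibitem{savarese}
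Savarese, P., Evron, I., Soudry, D., Srebro, N.:
How do infinite width bounded norm networks look in function space? In: Conference on Learning Theory (2019)

\bibitem{pinkus}
Pinkus, A.:
Approximation theory of the MLP model in neural networks. Acta Numerica \textbf{8} (1999) 143--195

\bibitem{hu}
Hu, M.K.:
Visual pattern recognition by moment invariants. IRE Transactions on Information Theory \textbf{8} (1962) 179--187

\bibitem{flusser}
Flusser, J., Suk, T.:
Pattern recognition by affine moment invariants. Pattern Recognition \textbf{26} (1993) 167--174

\bibitem{lowe}
Lowe, D.G.:
Distinctive image features from scale-invariant keypoints. International Journal of Computer Vision \textbf{60} (2004) 91--110

\bibitem{frames}
Dym, N., Lawrence, H., Siegel, J.W.:
Equivariant frames and the impossibility of continuous canonicalization. In: International Conference on Machine Learning (2024)

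\bibitem{weyl}
Weyl, H.:
The Classical Groups: Their Invariants and Representations. Princeton University Press (1939)

\bibitem{courant}
Courant, R., Hilbert, D.:
Methods of Mathematical Physics, Volume II. Interscience (1962)

\end{thebibliography}

\end{document}
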